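\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{What the Weighted Majority of All Automata Computes:\\ First Attention, Then a Staircase}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Macleod proposed running the weighted majority algorithm on the pool of all $K$-state predictors, and argued that the result is a form of back propagation. We determine what this aggregate computes when $K$ is large. As $K\to\infty$ its rescaled vote converges to an explicit induction head: each earlier position votes for the letter that followed it, with a weight that grows like $\gamma^\ell$ in the length $\ell$ of its match with the present. On a positive Markov source that is not memoryless, the normalised head converges to the true conditional law if and only if $\log\gamma$ equals the entropy rate. On the time scale $\log K$ the head can give way to a succession of optimal small automata, and we find their sizes and the exact switching times. The aggregate can therefore be Bayes optimal, become worse with more data, and then recover. We also prove a mistake bound for arbitrary sequences. For sequences of period $n$ it gives $O(n)$ mistakes, uniformly over all $K\ge n$.
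\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{redictive} models are often far larger than their data require. For neural networks, much has been learned about this regime by letting the width tend to infinity \cite{Neal}. We study the corresponding limit for a model of Macleod \cite{M18}, in which every finite automaton of a given size takes part in a vote.

Let $a_1a_2\ldots$ be a sequence over an alphabet $A$ of $q\ge2$ letters. Write $E_t(\alpha)$ for the number of errors that a predictor $\alpha$ makes on $a_1\ldots a_t$. Fix an update factor $\lambda>1$ and put
\begin{equation}
\Lambda=\frac{q\lambda}{\lambda+q-1},\qquad
\gamma=\frac{q(\lambda^2+q-1)}{(\lambda+q-1)^2}.
\end{equation}
Both increase strictly from $1$ to $q$ as $\lambda$ runs over $(1,\infty)$. Logarithms are natural.

\begin{definition}[The aggregate]
At time $t$, give each $K$-state predictor $\alpha$ the weight $w_t(\alpha)=\Lambda^t\lambda^{-E_t(\alpha)}$. The vote for a letter $c$ is
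\[
V_t(c)=\big\langle w_t(\alpha)\,\one[\alpha\text{ predicts }a_{t+1}=c]\big\rangle ,
\]
where $\langle\cdot\rangle$ is the uniform average over all $K$-state predictors. The aggregate predicts a letter with the largest vote, breaking ties by any fixed rule.
\end{definition}

This is the weighted majority algorithm \cite{LW}. The common factor $\Lambda^t$ does not affect its decisions. It is chosen so that a uniformly random guess multiplies the weight by $1$ on average.

The usual guarantee is $c_1E_t(\alpha)+c_2\log N$ mistakes, where $N=K^{qK+1}q^K$ is the size of the pool. It says nothing until $t$ is of order $K\log K$. Macleod and Gleeson \cite{MG} suggested that symmetry might simplify such computations, and \cite{M18} argues that the aggregate reduces to a linear back propagation rule. We will see that this reduction fails for large $K$, already on words of length three. A different simplification does hold. We prove four results.
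\begin{enumerate}
\item On arbitrary sequences, the coefficient of $\log K$ in the mistake bound is governed by the number of independent cycles in a competitor's run, minus one. On periodic sequences the dependence on $K$ disappears (Theorem~\ref{t:bound}).
\item As $K\to\infty$, the vote becomes an explicit attention rule (Theorem~\ref{t:head}).
\item On a positive Markov source with memory, this rule is consistent for exactly one $\lambda$ (Theorem~\ref{t:crit}).
\item At times of order $\log K$, the aggregate passes through stages determined by the convex hull of the curve of best error rate against number of states (Theorem~\ref{t:stairs}).
\end{enumerate}

Several ingredients come from elsewhere. Expanding in $1/K$ according to the coincidences of a walk is a method from the study of random permutations \cite{BS,Nica,LP}. The proof of Theorem~\ref{t:bound} uses the idea of experts that abstain \cite{FSSW}. That a uniform prior on a large model favours small submodels is known for neural networks \cite{Buz}, and competition between fit and prior volume is central to singular learning theory \cite{Wat}. The closest work on averages over all automata is the kernel of Kontorovich and Nadler \cite{KN}, which counts the automata accepting two given words. It involves no reweighting by past performance.

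The name \emph{induction head}, for attention that copies what followed an earlier match, is used as in \cite{Ols}. D'Angelo et al.\ \cite{DYNF} show that soft induction heads can implement interpolated $n$-gram estimators for chains of a given order. Jacquet, Szpankowski and Apostol \cite{JSA} obtain an asymptotically optimal predictor by matching a fixed fraction of the longest repeated suffix, and Kosoy \cite{Kos} proves mistake bounds for voting among earlier matches. In those works, matching is part of the construction. Here it comes out of an average over automata, and it uses all match lengths at once.

\section{Runs of finite state predictors}

\begin{definition}[Finite state predictor \cite{M18}]
A $K$-state predictor has states $1,\ldots,K$, an initial state $s_0$, a next state $G(s,a)$ for every state and letter, and a prediction $p(s)\in A$ for every state. Its run is $s_i=G(s_{i-1},a_i)$, and it predicts $a_{t+1}=p(s_t)$.
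\end{definition}

Step $i$ of a run is \emph{old} if the pair $(s_{i-1},a_i)$ has been used before. It is a \emph{collision} if it is not old but $s_i$ has been visited before. Every other step reaches a new state.

\begin{definition}[Diagram]
The diagram of a run on $a_1\ldots a_t$ is the partition of $\{0,\ldots,t\}$ according to equality of the states $s_i$. We view it as the graph of visited states and used transitions, with the names of the states erased. Its rank is its number of collisions.
\end{definition}

A diagram with $v$ states and rank $b$ has $v-1+b$ edges, so $b$ is its number of independent cycles. Given the input, a diagram is determined by its \emph{code}, which lists the time of each collision together with the time at which its target was first visited.

\begin{lemma}\label{l:count}
Fix $a_1\ldots a_t$ with $t\ge1$.
\begin{enumerate}
\item[(a)] There are at most $t^{2b}$ codes of rank $b$.
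\item[(b)] A diagram with $v$ states and rank $b$ is produced by a fraction $K^{-b}\prod_{i=0}^{v-1}(1-i/K)$ of the pool. Given the diagram, the predictions at its states are independent and uniform.
\item[(c)] If it has $r$ old steps, the mean of $w_t$ given the diagram is at most $\Lambda^{b+r}$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Each entry of a code is one of $\binom{t+1}{2}\le t^2$ pairs, which gives (a). For (b), there are $K(K-1)\cdots(K-v+1)$ ways to name the states. Each naming prescribes $s_0$ and $v-1+b$ entries of $G$, and leaves $p$ free. For (c), $w_t$ is a product of one factor, $\Lambda$ or $\Lambda/\lambda$, for each prediction. The factors from first visits to states are independent with mean $1$. There are at most $b+r$ other factors.
\end{IEEEproof}

If $s_t$ is a new state, then $p(s_t)$ is independent of $w_t$, so the diagram gives every letter the same vote. We say that it \emph{abstains}. In particular the diagram of rank zero abstains. The aggregate therefore maximises the \emph{effective vote} $U_t(c)$, the part of $V_t(c)$ that comes from positive rank. Put $U_t=\sum_cU_t(c)$.

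\section{Surplus Complexity}

In \cite{M18} the reader is asked how well a periodic sequence can be predicted with too few states. We ask about the opposite regime.
\begin{quotation}
\textbf{What does the aggregate do when it has far more states than the sequence needs?}
\end{quotation}
The first part of the answer is that the surplus costs little, and on periodic input nothing.

\begin{theorem}\label{t:bound}
Let $\alpha$ be a predictor whose run on $a_1\ldots a_T$ visits $v\le K$ states and has rank $b\ge1$. Put $\kappa=(\lambda+1)/(2\lambda)$. The number $M$ of mistakes of the aggregate on this sequence satisfies
\begin{equation}
M\log\frac1\kappa-2\log\frac{M+1}{1-\kappa}
\le E_T(\alpha)\log\lambda+(b-1)\log K+v\log(eq).
\end{equation}
In particular, on an infinite sequence of period $n\le K$ the aggregate makes at most $Cn$ mistakes, where $C$ depends only on $q$ and $\lambda$.
\end{theorem}

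\begin{IEEEproof}
We follow the potential $\Lambda^{-t}U_t=\langle\lambda^{-E_t}\one[\text{rank}\ge1]\rangle$, which starts at zero. In one step, the contribution of the predictors already counted cannot increase. If the aggregate errs, the true letter had at most half of the effective vote, so this contribution is multiplied by at most $\kappa$.

The predictors that enter the count at step $t$ have their first collision then. They form at most $t$ diagrams, each with mean weight $1$. They therefore add at most $t\Lambda^{-t}/K\le t\kappa^t/K$. At least $\max(M-t,0)$ mistakes come after step $t$. Hence
\[
\Lambda^{-T}U_T\le\frac1K\sum_{t\ge1}t\,\kappa^{\max(t,M)}
\le\frac{\kappa^M(M+1)^2}{K(1-\kappa)^2}.
\]
For a lower bound, keep only the predictors that share the diagram of $\alpha$ and its predictions at the visited states. Since $\prod_{i<v}(1-i/K)\ge v!/v^v\ge e^{-v}$, Lemma~\ref{l:count} gives
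\begin{equation}\label{e:lower}
\Lambda^{-T}U_T\ge K^{-b}(eq)^{-v}\lambda^{-E_T(\alpha)}.
\end{equation}
Comparing the two bounds proves the inequality. For period $n$ and any $T\ge n$, a cycle of $n$ states has $v=n$, $b=1$ and no errors.
\end{IEEEproof}

The order $n$ is optimal, since any deterministic algorithm can be made to err throughout the first period. The usual argument, applied to all copies of $\alpha$ in the pool, would give $b\log K$. Abstention removes the last $\log K$.

\section{Revealing Attention}

For $n\ge1$ define
\[
z_n=\frac{\Lambda^n+(q-1)(\Lambda/\lambda)^n}{q},\qquad
\theta_n=\frac{\lambda^n-1}{\lambda^n+q-1}.
\]
Then $z_1=1$ and $z_2=\gamma$. For $j\ge1$ and $\ell\ge0$, write $j+\ell=nj+r$ with $0\le r<j$, and put
\[
\psi(j,\ell)=z_{n+1}^{\,r}\,z_n^{\,j-r}\,\theta_n/\theta_1 .
\]
When $\ell<j$ this is simply $\gamma^\ell$.

\begin{definition}[The head]
For a lag $1\le j\le t$, let $\ell_j$ be the length of the longest common suffix of $a_1\ldots a_t$ and $a_1\ldots a_{t-j}$. Define
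\begin{equation}
H_t(c)=\sum_{j=1}^t\one[a_{t+1-j}=c]\sum_{\ell=0}^{\ell_j}\psi(j,\ell),
\qquad
\hat H_t(c)=\frac{H_t(c)}{\sum_{c'}H_t(c')} .
\end{equation}
\end{definition}

A lag with $\ell_j<j$ has score $(\gamma^{\ell_j+1}-1)/(\gamma-1)$. Up to the constant term, and a correction for periodic suffixes, $\hat H_t$ is thus softmax attention on match length with inverse temperature $\log\gamma$.

\begin{theorem}\label{t:head}
For every word $a_1\ldots a_t$, all letters $c,c'$ and all $K\ge2t^2$,
\begin{equation}\label{e:head}
\Big|K\big(V_t(c)-V_t(c')\big)-\theta_1\big(H_t(c)-H_t(c')\big)\Big|
\le\frac{3t^4\Lambda^t}{K}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
All weights are at most $\Lambda^t$. By Lemma~\ref{l:count}, ranks two and higher occupy at most a fraction $2t^4/K^2$ of the pool. Each of the at most $t^2$ diagrams of rank one occupies a fraction within $t^2/K^2$ of $1/K$. These account for the error term. It remains to sum the mean vote differences of the diagrams of rank one.

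Such a diagram has its collision at some time $t-\ell$, closing a cycle of some length $j$. The run then follows the cycle for as long as the input repeats at lag $j$. If it leaves, it visits only new states afterwards, and the diagram abstains. So the diagrams that matter correspond to the pairs $(j,\ell)$ with $0\le\ell\le\ell_j$.

In such a diagram $j+\ell=nj+r$ letters have been read on the cycle, and each state of the cycle always reads the same letter. Of these states, $r$ have read $n+1$ letters. The other $j-r$, including $s_t$, have read $n$. A state that has read one letter $n$ times contributes the mean factor $z_n$, and each state before the cycle contributes $1$. The letter read at $s_t$ is $a=a_{t+1-j}$. In the difference between the votes for $c$ and $c'$, the factor of $s_t$ is replaced by
\[
\frac{\Lambda^n-(\Lambda/\lambda)^n}{q}\big(\one[c=a]-\one[c'=a]\big)
=z_n\theta_n\big(\one[c=a]-\one[c'=a]\big).
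\]
The product of all factors is $\theta_1\psi(j,\ell)(\one[c=a]-\one[c'=a])$. Now sum over $j$ and $\ell$.
\end{IEEEproof}

\subsubsection*{Comparison with back propagation}
After $010$ we have $H_3(1)=1+\gamma>2=H_3(0)$. After $100$ we have $H_3(0)>2>1=H_3(1)$. For all large $K$, the aggregate therefore predicts differently after these two words.

In the evolution rules of \cite{M18}, the transition weights $w_{ij}$ start equal, and on input of the $j$th letter they are multiplied by $\lambda$ for every $i$. They stay independent of $i$, so the normalised weights depend only on the letter counts and the last letter. These agree for $010$ and $100$. Those rules therefore do not compute the aggregate.

\section{The Critical Update Factor}

From now on the input comes from a \emph{positive Markov source}, meaning a stationary Markov chain of some finite order $d\ge1$ whose transition probabilities are all positive. Write $\mu(u)$ for the probability of a word $u$, $h$ for the entropy rate, and $\pi_\infty$ for the Bayes error rate. Constants may depend on the source and on $\lambda$. We use three standard facts.
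\begin{itemize}
\item[(S1)] There is $\eta>0$ such that a letter takes each value with probability in $[\eta,1-\eta]$, given any block just before it or any block just after it. Hence two different windows of length $r$, overlapping or not, hold the same word with probability at most $(1-\eta)^r$.
\item[(S2)] There are $C$ and $\vartheta<1$ with the following property. If $F$ depends on the letters up to time $i$, and $F'$ on those after time $i+g$ with $g\ge0$, then $|P(F\cap F')-P(F)P(F')|\le C\vartheta^gP(F)P(F')$.
\item[(S3)] Consider a finite Markov chain with one closed class. Let $Z_r$ be the sum over $r$ steps of a function of the transitions with stationary mean zero. From any start, $P(|Z_r|>y)\le Ce^{-y^2/(Cr)}$. Moreover, either $Z$ converges under diffusive scaling to a nondegenerate Brownian motion, or its increments on the closed class have the form $F(\text{next state})-F(\text{current state})$.
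\end{itemize}
Fact (S3) follows from Poisson's equation, which writes $Z_r$ as a martingale with bounded increments plus a bounded term; see \cite[Ch.~17]{MT}.

Let $u_\ell=a_{t-\ell+1}\ldots a_t$ be the current context of length $\ell$.

\begin{theorem}\label{t:crit}
The following hold for every letter $c$ as $t\to\infty$.
\begin{enumerate}
\item[(i)] If $\log\gamma<h$, then in probability
\[
\hat H_t(c)-\frac{\sum_{\ell=0}^t\gamma^\ell\mu(u_\ell c)}{\sum_{\ell=0}^t\gamma^\ell\mu(u_\ell)}\to0 .
\]
\item[(ii)] If $\log\gamma=h$, then $\hat H_t(c)-\mu(c\mid u_d)\to0$ in probability.
\item[(iii)] If $\log\gamma>h$, then $\liminf P\big(u_d=u,\ \hat H_t(c)>2/3\big)>0$ for every $u\in A^d$.
\end{enumerate}
If the source is not memoryless, the convergence in (ii) holds for all $c$ if and only if $\log\gamma=h$.
\end{theorem}

Below the critical value, short contexts keep a share of the attention forever. Above it, one accidental long match can decide the vote.

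\subsubsection*{Reduction to word counts}
Choose $L=\lceil C_0\log t\rceil$ with $(1-\eta)^L\le t^{-2}$, and put $n=t-3L$. Let $N(u,c)$ count the positions $i\in[L,L+n)$ at which $u$ ends and is followed by $c$. Put
\[
J(c)=\sum_{\ell=0}^L\gamma^\ell N(u_\ell,c).
\]
By (S1), $P(\ell_j\ge r)\le(1-\eta)^r$. So the largest lag with $\ell_j\ge j$ is bounded in probability, as is each $\ell_j$. Replacing $\psi(j,\ell)$ by $\gamma^\ell$ therefore changes $H_t$ by an amount bounded in probability. With probability tending to one, all $\ell_j$ are less than $L$, and the $3L$ lags omitted from $J$ have $\ell_j=O(\log L)$. Those lags then contribute $L^{O(1)}$. Since $\sum_cJ(c)\ge n$, we may replace $H_t$ by $J$.

The counts $N(u,c)$ use only letters up to time $t-2L$. By (S2) we may take these letters to be independent of $u_L$, at a cost $o(1)$ in total variation. Given $u_L$,
\begin{equation}\label{e:moments}
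\mathbb{E}\,N(u_\ell,c)=n\mu(u_\ell c),\qquad
\operatorname{Var}N(u_\ell,c)\le Cn\mu(u_\ell).
\end{equation}
For the variance, two overlapping occurrences at distance $g$ have joint probability at most $\mu(u_\ell)(1-\eta)^g$, and the covariances of disjoint occurrences are summed using (S2).

Let $m$ be the first $\ell$ with $n\mu(u_\ell)\le1$. By (S1), $m$ is of order $L$, $m\le L/2+1$, and
\begin{equation}\label{e:depth}
\eta^{r+1}\le n\mu(u_{m+r})\le(1-\eta)^r,\qquad
n\mu(u_{m-r})\ge\eta(1-\eta)^{-r}.
\end{equation}
Put $X_\ell=n\gamma^\ell\mu(u_\ell)$ and $S=\sum_{\ell\le m}X_\ell$. Thus $X_\ell$ is the conditional mean of the $\ell$th term of $\sum_cJ(c)$. The process $\log(X_\ell/X_0)$ has bounded increments. Apart from its first $d$ steps, it is a sum over the transitions of the time-reversed source, with drift $\log\gamma-h$. By (S3), $m/\log t\to1/h$ in probability.

\subsubsection*{Negative drift}
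By (S3), $\sum_{\ell>R}X_\ell/n\to0$ in probability as $R\to\infty$, uniformly in $t$. Markov's inequality, applied given $u_L$, gives the same for the terms $\ell>R$ of $J(c)/n$. By \eqref{e:moments}, each remaining term differs from $\gamma^\ell\mu(u_\ell c)$ by $o(1)$ in probability. This proves (i).

\subsubsection*{Zero drift}
We claim that $(X_0+X_m)/S\to0$ in probability. In the degenerate case of (S3), $\log(X_\ell/X_0)$ is bounded, and the claim follows from $m\to\infty$. Otherwise the process on $0\le\ell\le m$ rescales to Brownian motion, whose maximum almost surely exceeds both endpoint values. So $\max_{\ell\le m}X_\ell/(X_0+X_m)\to\infty$ in probability, and the claim again follows.

Fix $R$. By the claim, the $X_\ell$ with $\ell<d$ or $|\ell-m|<R$ have sum $o(S)$ in probability. By Markov's inequality, so do the corresponding terms of $J$. By \eqref{e:depth}, all terms with $\ell\ge m+R$ vanish with probability at least $1-(1-\eta)^R$. For $d\le\ell\le m-R$, the $\ell$th term of $J(c)$ has conditional mean $X_\ell\,\mu(c\mid u_d)$. By \eqref{e:moments} and \eqref{e:depth}, its conditional standard deviation is at most $CX_\ell(1-\eta)^{R/2}$. Sum over $\ell$, let $t\to\infty$, and then let $R\to\infty$. We obtain $J(c)/S-\mu(c\mid u_d)\to0$ in probability, which proves (ii).

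\subsubsection*{Positive drift}
We first show that $S/X_m$ is bounded in probability. Let $\delta$ be half the drift. Suppose that $X_{m-r}>e^{-\delta r}X_m$ for some $r\ge1$. Then $\ell=m-r$ satisfies
\[
1<n\mu(u_\ell)\le\eta^{-r}\qquad\text{and}\qquad X_{\ell+r}<e^{\delta r}X_\ell .
\]
The first condition depends only on $u_\ell$, and by (S1) it holds for $O(r)$ values of $\ell$. Given $u_\ell$, the second has probability at most $Ce^{-r/C}$, by (S3). So the supposed event has probability $O(re^{-r/C})$. This is summable in $r$, and consecutive $X_\ell$ have bounded ratios, so $S/X_m$ is bounded in probability.

Let $C_1=1+C$, with $C$ from (S2). Choose $R_0$ with $C_1(1-\eta)^{R_0}\le1/8$, and put $\rho=\lceil\sqrt L\rceil$. Call $u_L$ \emph{good} if $\sum_{\ell\le m+R_0}X_\ell\le C_2\gamma^m$ and no word of length $\rho$ occurs twice in it. We have $X_m\le\gamma^m$ and $L^2(1-\eta)^\rho\to0$. So we can fix $C_2$ such that, for large $t$, $u_L$ is good and ends in $u$ with probability at least $\mu(u)/2$. Fix such a $u_L$, and a constant $R\ge R_0$ with $\gamma^R\ge3(8C_1C_2+1)$.

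For $i\in[L,L+n)$, let $F_i$ be the event that $u_{m+R}$ ends at $i$ and is followed by $c$. By \eqref{e:depth}, $P(F_i)\ge\eta^{R+2}/n$. Condition on $F_i$ and consider the other positions $i'$.

If $|i'-i|>L$, the conditioning multiplies the probability of any match at $i'$ by at most $C_1$. With probability at least $7/8$, none of these positions matches $u_{m+R_0}$. With probability at least $7/8$, they contribute at most $8C_1C_2\gamma^m$ in total to the terms $\ell\le m+R_0$.

Now let $0<|i'-i|\le L$, and suppose that $u_{2\rho+1}$ ends at $i'$. For large $t$ we have $2\rho+1<m$. So this occurrence contains $\rho$ consecutive positions that lie either inside the copy of $u_{m+R}$ ending at $i$, or outside the block fixed by $F_i$. The first case would give a word of length $\rho$ occurring twice in $u_L$. The second has conditional probability at most $C_1(1-\eta)^\rho$. Hence, with probability $1-o(1)$, all these positions have matches of length at most $2\rho$. They then contribute $O(L\gamma^{2\rho})=o(\gamma^m)$.

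So with conditional probability at least $1/2$, position $i$ is the only match of $u_{m+R_0}$, and all other positions together contribute at most $(8C_1C_2+1)\gamma^m$. Position $i$ contributes at least $\gamma^{m+R}$ to $J(c)$, so $c$ receives at least $3/4$ of the total. These $n$ events are disjoint, and their union has probability at least $\eta^{R+2}/2$. This proves (iii).

\subsubsection*{The converse}
In case (iii), a letter with $\mu(c\mid u)\le1/2$ shows that convergence fails. In case (i), let $d\ge1$ be the least order of the source. The denominator in (i) is bounded in probability, and $\mu(u_\ell c)=\mu(u_\ell)\mu(c\mid u_d)$ for $\ell\ge d$. Convergence would therefore force
\[
\mu(c\mid u_d)\sum_{\ell<d}\gamma^\ell\mu(u_\ell)=\sum_{\ell<d}\gamma^\ell\mu(u_\ell c)
\]
for every $u_d$ and $c$. Then $\mu(c\mid u_d)$ would depend only on $u_{d-1}$, contrary to the choice of $d$. This completes the proof of Theorem~\ref{t:crit}.\hfill$\blacksquare$

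\section{The Staircase}

We now let time grow with $K$. Call a predictor \emph{strongly connected} if each of its states can be reached from every other. For such a predictor $\alpha$, the active state and the last $d$ letters form a Markov chain with one closed class. Indeed, from anywhere we can drive $\alpha$ to a fixed state and then feed it a fixed word of length $d$. So $\alpha$ has a long-run error rate $\pi(\alpha)$ that does not depend on the start.

For $k\ge1$, let $\pi_k$ be the least error rate of a strongly connected predictor with at most $k$ states. Other predictors do no better, since their runs almost surely end in a closed strongly connected part. We add one more point to this curve:
\[
\pi_0=\frac{\log\Lambda}{\log\lambda}.
\]
This is the error rate at which a predictor's weight neither grows nor decays.

\begin{definition}[Stages]
For $k\ge0$, stage $k$ is the set of $x>0$ for which $j=k$ is the unique minimiser, over $j\ge0$, of
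\begin{equation}\label{e:cost}
x\,\pi_j\log\lambda+(q-1)j .
\end{equation}
\end{definition}

The stages are open intervals, stage $0$ comes first, and together they cover $(0,\infty)$ apart from their endpoints. The nonempty stages correspond to the vertices on the decreasing part of the lower convex hull of the points $(j,\pi_j)$.

\begin{theorem}\label{t:stairs}
Let $\tau<\tau'$ both lie in stage $k$. There is $\epsilon>0$ such that the following hold with probability tending to one as $K\to\infty$.
\begin{enumerate}
\item[(a)] If $k=0$, the left side of \eqref{e:head} is at most $K^{-\epsilon}$ for all $t\le\tau'\log K$ and all $c,c'$.
\item[(b)] If $k\ge1$, then for all $t\in[\tau\log K,\tau'\log K]$, all but a fraction $K^{-\epsilon}$ of the effective vote belongs to predictors that have entered a closed, strongly connected set of exactly $k$ states with error rate $\pi_k$.
\end{enumerate}
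In case (b), the error frequency of the aggregate over this range of times converges in probability to $\pi_k$.
\end{theorem}

By (a), throughout stage $0$ the aggregate picks a letter that maximises $\hat H_t$ up to $o(1)$. So Theorem~\ref{t:crit} applies to it as $t\to\infty$ with $t\le\tau'\log K$. If $\log\gamma=h$, its error probability tends to $\pi_\infty$. If $\log\gamma>h$, then $h<\log q$, so some context has a strictly suboptimal letter. The error probability then stays bounded away from $\pi_\infty$.

\subsubsection*{Traps}
Call a diagram \emph{trapped} if every state that can be reached in it from $s_t$ has all $q$ of its outgoing edges. Every visited state leads to $s_t$, so the reachable states are strongly connected. In a trapped diagram they form, with their predictions, a strongly connected predictor that we call the \emph{trap}. All later steps are old and stay in the trap.

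If $s_t$ is not new, every state of the diagram has an outgoing edge, and
\begin{equation}\label{e:euler}
\sum_s\big(\operatorname{outdegree}(s)-1\big)=b-1
\end{equation}
is a sum of nonnegative terms. So a trap of $j$ states requires rank at least $(q-1)j+1$.

\begin{lemma}\label{l:escape}
Fix $B$. There is $C$ such that, with probability tending to one as $T\to\infty$, every untrapped diagram of rank at most $B$, on every prefix of $a_1\ldots a_T$, has at most $C\log T$ old steps.
\end{lemma}

\begin{IEEEproof}
A maximal stretch of old steps begins just after a collision, so there are at most $B$ stretches. During a stretch the graph does not change. Every truncation of an untrapped diagram is untrapped.

Fix a code of rank at most $B$ whose last collision is at time $i$. Condition on $a_1\ldots a_i$, and suppose that the code describes an untrapped diagram of this word. By \eqref{e:euler}, at most $B-1$ states have outdegree $q$. The strongly connected set reachable from $s_i$ contains a state with a missing edge. From anywhere in this set, a shortest path to such a state leaves only states of outdegree $q$, so it has length at most $B-1$. At every moment, some word of length at most $B$ therefore ends the stretch. By (S1), the stretch lasts $rB$ steps with probability at most $(1-\eta^B)^r$. Take $r$ to be a large multiple of $\log T$, and sum over the $O(T^{2B})$ codes.
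\end{IEEEproof}

\subsubsection*{Weighing the diagrams}
Put $T=\lceil\tau'\log K\rceil$ and $x=t/\log K$. Define
\[
g(\alpha)=(\pi_0-\pi(\alpha))\log\lambda,\qquad
\phi_j(x)=x(\pi_0-\pi_j)\log\lambda-(q-1)j .
\]
Minimising \eqref{e:cost} is the same as maximising $\phi_j(x)$, and $\phi_0=0$.

Fix an integer $B>k+2+\tau'\log\Lambda$. By Lemma~\ref{l:count}, for large $K$ the ranks above $B$ contribute at most $2\Lambda^T(T^2/K)^{B+1}\le K^{-2}$ to $U_t$.

We work on the event of Lemma~\ref{l:escape}. We also assume that every strongly connected $\alpha$ with at most $B$ states, started in any state on any subinterval of $[1,T]$, makes a number of errors within $T^{2/3}$ of $\pi(\alpha)$ times the length. By (S3) this has probability tending to one. The estimates below are uniform in $t\le T$.

By Lemma~\ref{l:count}(c), an untrapped diagram of rank at most $B$ has mean weight $T^{O(1)}$. So the untrapped diagrams of rank $b\le B$ contribute at most $K^{-b+o(1)}$.

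Next take a diagram of rank at most $B$ that first becomes trapped at time $i\le t$. Its truncation at $i-1$ is untrapped, so $w_{i-1}$ has mean at most $T^{O(1)}$ given the diagram. If the trap is $\alpha$, then
\[
w_t\le w_{i-1}\,\Lambda\,\lambda^{T^{2/3}}e^{(t-i)g(\alpha)} .
\]
There are $T^{O(1)}$ such diagrams. Hence the predictors of rank at most $B$ with a given $j$-state trap $\alpha$ contribute at most
\begin{equation}\label{e:trap}
K^{-1+x\max(g(\alpha),0)-(q-1)j+o(1)} .
\end{equation}
Only finitely many traps occur, and $xg(\alpha)-(q-1)j\le\phi_j(x)$.

Suppose $k=0$. Then $\phi_j(\tau')<0$ for all $j\ge1$. So, for a suitable $\epsilon>0$, all ranks above one contribute at most $K^{-1-2\epsilon}$. Diagrams of rank one are untrapped, so replacing their fractions of the pool by $1/K$ changes the votes by at most $K^{-2+o(1)}$. The computation in the proof of Theorem~\ref{t:head} now gives (a).

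Suppose $k\ge1$ and $x\in[\tau,\tau']$. The run of a predictor attaining $\pi_k$ has rank between $1$ and $(q-1)k+1$ once $t\ge k$. So \eqref{e:lower} gives
\begin{equation}\label{e:main}
U_t\ge K^{-1+\phi_k(x)-o(1)},\qquad\text{where }\phi_k(x)>0 .
\end{equation}
This exponent exceeds those of the high ranks and of the untrapped diagrams. It also exceeds the exponent in \eqref{e:trap}, unless $j=k$ and $\pi(\alpha)=\pi_k$. By compactness the gaps are uniform on $[\tau,\tau']$. This proves (b).

\subsubsection*{Breaking ties}
There may be several optimal traps, and a majority of optimal predictors need not have the same error rate as its members. We show that at most times a single one controls the vote.

A \emph{type} is a strongly connected $k$-state predictor of error rate $\pi_k$, together with an active state. Let $Q$ be the number of types. Two types running on the same input have \emph{merged} if they will predict alike on every continuation.

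\begin{lemma}\label{l:ties}
Start two types after any context of $d$ letters, and let $\Delta_r$ be the difference of their error counts after $r$ steps. For every $D$, as $r\to\infty$,
\[
\sup_yP\big(|\Delta_r-y|\le D\text{ and the types have not merged by step }r\big)\to0 .
\]
\end{lemma}

\begin{IEEEproof}
The two active states and the last $d$ letters form a finite Markov chain, which almost surely enters a closed class. Condition on the path up to entry. On this class the increments of $\Delta$ have stationary mean zero, so (S3) applies. In the nondegenerate case $\Delta_r/\sqrt r$ has a continuous limit law, which gives the claim.

In the degenerate case the increments are $F(\text{next})-F(\text{current})$. Let $p$ and $p'$ be the two current predictions. The $q$ possible increments $\one[p\ne a]-\one[p'\ne a]$, for $a\in A$, sum to zero. So at each point of the class, $F$ equals its average over the $q$ successors. By the maximum principle $F$ is constant. All increments then vanish, so $p=p'$ throughout the class, and the types have merged.
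\end{IEEEproof}

Fix $\delta>0$. By (S3), choose $R$ such that the error frequency over $R$ steps of any type, after any context, differs from $\pi_k$ by at most $\delta$ in expected absolute value.

Take a time $t$ in the given range. Condition on a past $a_1\ldots a_t$ for which the conclusion of (b) and the bound \eqref{e:main} hold at time $t$. Group the predictors that have optimal traps by their type. From now on the weight of each group changes like that of a single predictor.

By Lemma~\ref{l:ties} there is $r$, independent of $K$, $t$ and the weights, with the following property. With probability at least $1-\delta$, at time $t+r$ any two nonempty groups have either merged or have weights that differ by a factor of at least $2Q\lambda^R$. For the next $R$ steps, the groups that have not merged with the heaviest group then total at most half of its weight.

The other predictors cannot overturn this lead. Those of positive rank at time $t$ held a fraction at most $K^{-\epsilon}$ of $U_t$, and weights change by bounded factors in $r+R$ steps. Those whose first collision falls in these steps contribute $O(T/K)$, which is $o(U_t)$ by \eqref{e:main}. For large $K$, the aggregate therefore copies the heaviest group for $R$ steps.

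That group is determined at time $t+r$. So the error frequency of the aggregate on these $R$ steps differs from $\pi_k$ by at most $2\delta+o(1)$ in expected absolute value, uniformly in $t$. Such windows tile the range, apart from a bounded number of steps. Letting $K\to\infty$ and then $\delta\to0$ completes the proof of Theorem~\ref{t:stairs}.\hfill$\blacksquare$

\section{Discussion}

The three behaviours of the aggregate correspond to three shapes of run. A run without a cycle abstains. A run with one cycle can only repeat what followed an earlier match, and the sum of these runs is attention. A run that has closed off $k$ states costs at least $(q-1)k$ further factors of $1/K$, and it takes over once its accuracy has repaid that cost. Topology therefore does govern the aggregate, as \cite{M18} anticipated, and it enters through the number of independent cycles.

The switching times depend on $\pi_0$, which is not the error rate of the head. So the aggregate may abandon the head for a worse predictor, as the Appendix shows. If instead $\pi_\infty\ge\pi_0$, then stage $0$ is the whole half-line, and the head is never abandoned on this time scale.

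Theorem~\ref{t:stairs} concerns times of order $\log K$ and sources with no forbidden words. We have not determined the behaviour at later times, when diagrams of unbounded rank must be considered. We also do not know whether the term $(b-1)\log K$ in Theorem~\ref{t:bound} is necessary when $b\ge2$.

\appendices
\section{Getting Worse With More Data}

\begin{example}
Take the binary chain that moves from $0$ to $1$ with probability $0.01$, and from $1$ to $0$ with probability $0.09$. Its stationary law is $(0.9,0.1)$ and $h\approx0.0807$. Always predicting $0$ gives $\pi_1=0.1$. Repeating the last letter is Bayes optimal and needs two states, so $\pi_k=\pi_\infty=0.018$ for $k\ge2$.

Choose the critical update factor, $\lambda\approx1.816$. Then $\pi_0\approx0.426$, and the stages change at
\[
\frac1{(\pi_0-\pi_1)\log\lambda}\approx5.13
\qquad\text{and}\qquad
\frac1{(\pi_1-\pi_2)\log\lambda}\approx20.4 .
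\]
Theorems~\ref{t:crit} and~\ref{t:stairs} give the following limits for the expected error frequency, on compact subintervals of each stage.
\begin{center}
\begin{tabular}{lll}
$t/\log K$ & the aggregate acts as & error frequency\\ \hline
below $5.13$ & the induction head & $1.8\%$\\
$5.13$ to $20.4$ & the best one-state predictor & $10\%$\\
above $20.4$ & the best two-state predictor & $1.8\%$
\end{tabular}
\end{center}
\end{example}

\end{document}
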